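# How Fast Can the Variance Be Reduced? Optimal Annealing for Corruption-tolerant Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** The SVAM algorithm of Mukhoty, Dey and Kar fits a linear model to corrupted labels through a sequence of weighted MLEs. It shrinks the variance behind the weights by a constant factor per step and reaches squared error $\epsilon$ in $O(\log\frac1\epsilon)$ solves. This paper asks how many weighted solves are really needed. For $n$ Gaussian covariates in large dimension $d$, with $n/d$ between a large constant and $\log\frac1\epsilon$, the answer is
$$(1+o(1))\,\frac{\log(1/\epsilon)}{\log\big(\frac nd\log\frac1\epsilon\big)} .$$
SVAM attains this count once its weights are capped and its variance follows a data-driven schedule. The guarantee is global and holds when a constant fraction of labels is corrupted by a fully adaptive adversary, with no condition on the sizes of the corruptions. The matching lower bound covers every algorithm that accesses the covariates through weighted least-squares solves. It needs only oblivious corruptions and dense noise below the target accuracy.

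## 1 Introduction

Reweighting methods for robust regression alternate between scoring the data points and refitting the model. SVAM [12] scores a point with residual $r$ by $\exp(-\beta r^2/2)$, its Gaussian likelihood at variance $1/\beta$. After each fit it multiplies $\beta$ by an increment $\xi>1$. The analysis in [12] needs $\xi$ to be small, and so gives linear convergence. We show that in a run of $T$ steps almost every increment can be as large as about $Tn/d$, and that no reweighting method is faster.

**Problem Description:** The matrix $X\in\mathbb R^{n\times d}$ has independent rows $x_i\sim\mathcal N(0,I)$. The labels are
$$y=Xw^*+b+e .$$
The corruption $b$ is supported on a set $B$ of at most $\alpha n$ points. The dense noise satisfies $\|e\|\le\sigma\sqrt n$, where $\sigma=0$ is allowed. We want $\hat w$ with $\|\hat w-w^*\|^2\le\epsilon$.

**Adversary Models:** A *fully adaptive* adversary picks $b$ and $e$ after seeing $X$ and $w^*$. An *oblivious* adversary draws them independently of both. Our upper bounds allow the first kind and our lower bound uses the second.

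**Cost Model:** A *reweighting algorithm* is given $y$ and makes queries. A query consists of working labels $y'\in\mathbb R^n$ and weights $s\in[0,\infty)^n$, at least $d$ of them positive. The reply is
$$w=\arg\min_v\sum_i s_i\,(y_i'-\langle x_i,v\rangle)^2$$
together with the fitted values $Xw$. The queries and the final output are arbitrary measurable, possibly randomized, functions of everything seen so far. This class contains SVAM, iterative trimming, and iteratively reweighted least squares (IRLS) for any loss and any smoothing schedule.

**Contributions:**

**1.** A one-line change to SVAM gives squared error $\big[C(\frac dn+\frac\alpha T\log\frac{3T}\alpha)\big]^{2T}$ after $T$ solves (Theorem 2).

**2.** A two-speed schedule with capped weights gives $\big[\frac{\mathrm{polylog}\,T}{T}(\frac dn+\frac1T)\big]^T$ (Theorem 3). This is superlinear even for $n=O(d)$ and $\Omega(n)$ adaptive corruptions. To our knowledge, no earlier superlinear guarantee for this problem is uniform over the corruptions.

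**3.** Every reweighting algorithm has worst-case squared error at least $\frac12\big(\frac{\alpha d}{400nT}\big)^T$ after $T$ solves (Theorem 4). This fixes the optimal number of solves, including the leading constant (Corollary 5).

## 2 Related Works

*Linear rates.* TORRENT [1], STIR [13] and SVAM [12] are each guaranteed to finish in $O(\log\frac1\epsilon)$ solves. SVAM is a form of graduated non-convexity [2] with Welsch weights [10]. Its guarantee against a fully adaptive adversary requires $\alpha\le0.0036$, while ours requires $\alpha\le0.03$. We do not aim at the best breakdown point: $L_1$ regression tolerates $0.239$ [8, 11].

*Local superlinear rates.* The closest results are those of Peng, Kümmerle and Vidal, who build on Daubechies et al. [7]. In [15] they show that non-convex IRLS converges superlinearly once $\|X(w-w^*)\|_1\le c\min_{i\in B}|b_i|$. In [16] they prove a global linear and a local quadratic rate for Gaussian covariates. An adversary can postpone the local phase by planting small corruptions. Theorem 4 shows that no quadratic rate holds uniformly over the corruptions, and Theorem 3 attains the best rate that does.

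*Lower bounds.* Oracle lower bounds for regression are known for gradient and matrix–vector queries [3, 4]. They do not cover exact weighted solves, a single one of which recovers $w^*$ from clean data. Our hard instance has Gaussian noise of unequal variances. Compton and Schramm [6] study the error attainable in polynomial time under such noise, but not the number of solves.

*Borrowed ideas.* Setting the scale from a quantile of the residuals is classical [10, 7]. Grouping coordinates by magnitude to count iterations appears in the analysis of CoSaMP [14], and a $\log/\log\log$ count occurs for Newton's method in fractional optimization [17]. We also use the dyadic decomposition of Rademacher and Menshov, and the density formula behind objective perturbation [5].

## 3 The Accelerated SVAM Algorithm

**Key Idea:** A corruption far above the current scale $1/\sqrt\beta$ gets almost no weight, and one far below it does almost no harm. Each corruption should therefore delay only a few steps. Over $T$ steps, the adversary can spend only about $\alpha n/T$ corruptions on a typical one. The algorithm can recognize such steps from the median residual and cut the variance sharply.

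The obstacle is *masking*. A large corruption receives full weight if the current fit happens to pass through it. A single masked point can keep the error from contracting by more than a factor of order $d/n$. The main work in the upper bound is to show that the adversary cannot arrange this at many steps.

**Weights:** We use either the Gaussian weight of [12] or a capped version of it:
$$\omega(u)=\exp(-u^2/2),\qquad\text{or}\qquad\omega(u)=\min\{1,\exp((1-u^2)/2)\}.$$
Both are 1-Lipschitz and non-increasing in $|u|$, and both satisfy $|u|\,\omega(u)\le1$.

> **Algorithm 1: Accelerated SVAM**
>
> **Input:** initial model $w^1$, initial scale $\beta_1$, target $\epsilon$.
>
> For $t=1,2,\dots$, return $w^t$ if $\beta_t\ge1/\epsilon$. Otherwise:
>
> 1. $S\leftarrow\mathrm{diag}(s)$, where $s_i=\omega\big(\sqrt{\beta_t}\,(y_i-\langle x_i,w^t\rangle)\big)$.
> 2. $w^{t+1}\leftarrow(X^\top SX)^{-1}X^\top Sy$.
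> 3. $m_t\leftarrow\mathrm{median}_i\,|y_i-\langle x_i,w^{t+1}\rangle|$.
> 4. $\beta_{t+1}\leftarrow\min\{1/\epsilon,\tilde\beta\}$, with $\tilde\beta$ given by one of the schedules below.

**Median Schedule:** Set $\tilde\beta=\max\{1.2\beta_t,(C_1m_t)^{-2}\}$, where $C_1$ is the absolute constant of Lemma 7.

**Two-speed Schedule:** This has parameters $\theta$ and $\Xi$. Step $t$ *passes* if $\sqrt{\beta_t}\,m_t\le\theta$. If steps $t-1$ and $t$ both pass, step $t$ is *fast* and $\tilde\beta=\Xi\beta_t$. Otherwise it is *slow* and $\tilde\beta=1.2\beta_t$.

**Standing Assumptions:** Theorems 1–3 assume, for a large absolute constant $C_0$, that
$$\alpha\le0.03,\qquad n\ge C_0d,\qquad\epsilon\ge C_0\sigma^2,\qquad\beta_1\|w^1-w^*\|^2\le1 .$$
As in [12], any $w^1$ is allowed if $\beta_1$ is small enough. These theorems hold with probability at least $1-C\exp(-cd)$ over $X$, simultaneously for all $w^*,b,e$. The symbols $c,C$ denote positive absolute constants that may change between occurrences.

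**Theorem 1 (Invariant).** *Use either weight, with the median schedule or with a two-speed schedule satisfying $C_1\theta\le\Xi^{-1/2}$. Then $\beta_t\|w^t-w^*\|^2\le1$ for all $t$. In particular, the returned model has squared error at most $\epsilon$.*

It remains to count the steps.

## 4 The Number of Weighted MLEs Needed

**Theorem 2 (Median Schedule).** *Let $1\le T\le\alpha n$. With either weight and the median schedule, Algorithm 1 returns within $T$ solves whenever*
$$\beta_1\epsilon\ge\Big[C\Big(\frac dn+\frac\alpha T\log\frac{3T}\alpha\Big)\Big]^{2T}.$$

This schedule needs neither $T$ nor $\alpha$. The term $d/n$ comes from masking, and it leaves the bound linear when $n=O(d)$. The next result removes this floor.

**Theorem 3 (Two-speed Schedule).** *There are absolute constants $T_0,C_2$ for which the following holds when $T_0\le T\le d$. Let $p=1$ for the capped weight and $p=2/3$ for the Gaussian weight. Set*
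$$\kappa^2=\frac dn+\frac{\log^9T}T,\qquad\Xi=\frac{T^p}{\kappa^2\log^{18}T},\qquad\theta=\frac{C_2\,\kappa\log^4T}{\sqrt T}.$$
*Then Algorithm 1 returns within $T$ solves whenever $\beta_1\epsilon\ge(C/\Xi)^T$.*

**Optimality.** The hard instance divides the corruptions evenly among $T$ scales.

**Theorem 4 (Lower Bound).** *Let $n\ge d$, $\alpha\in(0,1)$, $T\ge1$ and $\rho=\frac{\alpha d}{400nT}$. Suppose that $0<\sigma^2\le\rho^T$ and $\alpha d\ge CT^2\log(1/\sigma)$. Draw $w^*$ uniformly from the unit sphere. Independently of $X$ and $w^*$, draw the entries of $b+e$ i.i.d. from*
$$\pi=\Big(1-\frac\alpha2\Big)\mathcal N\Big(0,\frac{\sigma^2}4\Big)+\frac\alpha{2T}\sum_{j=0}^{T-1}\mathcal N(0,\rho^j),$$
*assigning the first component to $e$ and the rest to $b$. With probability at least $0.99$, we have $|B|\le\alpha n$ and $\|e\|\le\sigma\sqrt n$. Every reweighting algorithm with $T$ queries has $\|\hat w-w^*\|^2\ge\rho^T/2$ with probability at least $0.9$.*

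Let $T^*$ be the least number of queries with which some reweighting algorithm reaches squared error $\epsilon$ with probability at least $1/2$, for every $\|w^*\|\le1$ and every adversary.

**Corollary 5.** *Fix $\alpha\in(0,0.03]$ and let $L=\log(1/\epsilon)\to\infty$. Suppose $\sigma^2=\epsilon/C_0$, $d\ge L^3$ and $C_0\le n/d\le L$. For oblivious and fully adaptive adversaries alike,*
$$T^*=(1+o(1))\,\frac L{\log(Ln/d)} .$$

*Proof.* Fix $\delta\in(0,1)$ and let $T_\pm$ be $(1\pm\delta)L/\log(Ln/d)$, rounded to an integer.

At $T_+$ we have $1/T_+\le2(d/n)\log L$. The capped weight therefore gives $\log\Xi=(1-o(1))\log(Ln/d)$, and Theorem 3 applies with $w^1=0$ and $\beta_1=1$.

At $T_-$ we have $\rho^{T_-}=\epsilon^{1-\delta+o(1)}>2\epsilon$ and $T_-^2\log(1/\sigma)=o(L^3)$, so Theorem 4 applies. ∎

With the original Gaussian weight, the same calculation gives at most $(\frac32+o(1))T^*$ solves.

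## A Summary of Assumptions

We treat least-squares regression only. The upper bounds stop at error $O(\sigma^2)$, and allow any $\epsilon>0$ when $\sigma=0$. The lower bound needs $\sigma>0$, although $\sigma$ may be as small as $\exp(-c\alpha d/T^2)$.

The constants and the powers of $\log T$ are not optimized, so Theorem 3 is an asymptotic statement. We report no experiments. We do not determine the leading constant when $n/d$ is much larger than $\log\frac1\epsilon$, nor whether the cap on the weights is necessary.

## B Some Helpful Results

**Notation.** The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices, and $\|v\|_n=\|v\|/\sqrt n$. For $E\subseteq[n]$, the objects $v_E$, $X_E$ and $I_E$ are $v$, $X$ and $I$ with the rows outside $E$ set to zero. The matrix with columns $a_j$ is $[a_j]$. We write
$$f=b+e,\quad\tau_t=\beta_t^{-1/2},\quad\Delta^t=w^t-w^*,\quad z^t=X\Delta^t,\quad r^t=f-z^t .$$
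Within one step we drop the index $t$ and mark the next iterate by $+$. Thus $\Delta^+=(X^\top SX)^{-1}X^\top Sf$. The constants $c,C$ do not depend on how large $C_0$ and $T_0$ are taken.

We use the following standard facts (see [18]).

- A $k\times d$ standard Gaussian matrix has norm above $\sqrt k+\sqrt d+u$ with probability at most $\exp(-u^2/2)$.
- A 1-Lipschitz function of a standard Gaussian vector has variance at most 1. It exceeds its mean by $u$ with probability at most $\exp(-u^2/2)$. The same bound holds for the probability of lying farther than $u$ from a set of measure at least $1/2$.
- (Chevet–Gordon) For a set $U$ of unit vectors and $g\sim\mathcal N(0,I_n)$, we have $\mathbb E\sup_{u\in U}\|X^\top u\|\le\sqrt d+\mathbb E\sup_{u\in U}\langle u,g\rangle$.
- Over a class of VC dimension $O(d)$, all empirical frequencies are within $C\sqrt{d/n}$ of their means with probability at least $1-\exp(-d)$.

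**Lemma 6.** *The following event $\Omega$ has probability at least $1-C\exp(-cd)$:*

*(a) $\|X\|\le2\sqrt n$, and $\|X_E\|^2\le C(d+|E|\log(3n/|E|))$ for all nonempty $E$;*

*(b) $X_N^\top X_N\succeq cnI$ whenever $|N|\ge n/5$.*

*Proof.* For (a), take a union bound over the sets of each size $k$, with $u^2=4k\log(3n/k)+2d$. For (b), the VC bound shows that for every unit $v$, at most $n/10$ rows have $|\langle x_i,v\rangle|\le0.1$. ∎

**Lemma 7.** *On $\Omega$, let $w=w^*+\Delta$ have median absolute residual $m$. Then*
$$\|\Delta\|\le C_1\max\{m,\sigma\},\qquad m\le4\|\Delta\|+2\sigma .$$
*If also $\|\Delta\|\le\tau$ and $\sigma\le\tau$, then at least $n/2$ residuals are at most $6\tau$ in size, and the weights at scale $\tau$ satisfy $X^\top SX\succeq cnI$.*

*Proof.* Outside $B$ we have $r=e-X\Delta$. At least $n/4$ points outside $B$ have $|r_i|\le m$, and Lemma 6(b) applied to them gives the first bound. At least $n/4$ points outside $B$ have $|r_i|\ge m$, so $m\le2\|e-X\Delta\|_n$, which gives the second.

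Under the extra assumptions $\|e-X\Delta\|_n\le3\tau$, so at most $n/4$ points outside $B$ have $|r_i|>6\tau$. The others number at least $n/2$ and have weight at least $\omega(6)$. Apply Lemma 6(b) again. ∎

## C Proof of Theorem 1

We first show that $\|\Delta\|\le\tau$ implies $\|\Delta^+\|^2\le\tau^2/1.2$. Rescale so that $\tau=1$, and hence $\sigma\le C_0^{-1/2}$. We need two more properties of $X$, each of which holds with the required probability.

The first is that $\|X_E\|^2\le0.2n$ whenever $|E|\le0.03n$. This follows from the Chevet–Gordon bound and concentration, because
$$\mathbb E\max_E\|g_E\|^2\le n\big(4\cdot0.03+\mathbb E(g_1^2-4)_+\big)<0.1995\,n .$$

The second is that, for a large constant $K$, all $\|\Delta\|\le1$ and all unit $v$,
$$\frac1n\sum_i\exp(-\langle x_i,\Delta\rangle^2/2)\min\{\langle x_i,v\rangle^2,K\}\ge0.352 .$$
Without truncation the mean is at least $(1+\|\Delta\|^2)^{-3/2}>0.353$. Each summand is a mixture, of total mass $K$, of indicators of sets $\{|\langle x,\Delta\rangle|\le a,\ |\langle x,v\rangle|\ge a'\}$. The VC bound therefore gives the claim.

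For $i\notin B$ we have $s_i\ge\exp(-z_i^2/2)-|e_i|$. Taking $K\sigma\le0.002$, the two properties give $\sum_{i\notin B}s_i\langle x_i,v\rangle^2\ge0.15n$. The normal equations give
$$\sum_{i\notin B}s_i(z_i^+)^2=\sum_{i\notin B}s_ie_iz_i^++\sum_{i\in B}s_i(r_i+z_i-z_i^+)z_i^+ .$$
Use $s_i|r_i|\le1$ and $(z_i-z_i^+)z_i^+\le z_i^2/4$. With $x=\|\Delta^+\|$ we obtain
$$0.15x^2\le(2\sigma+\sqrt{0.03\cdot0.2})\,x+0.05\le0.08x+0.05 .$$
Hence $x<0.91$, and $x^2<1/1.2$.

This preserves the invariant whenever $\tilde\beta=1.2\beta_t$. In every other case $\tau_{t+1}\ge\max\{C_1m_t,\sqrt\epsilon\}$, which is at least $\|\Delta^{t+1}\|$ by Lemma 7. ∎

## D The Median Schedule

*Proof of Theorem 2.* Suppose $\beta_{T+1}<1/\epsilon$. Put $k=\lceil\alpha n/T\rceil$ and $\varrho^2=C(d+k\log(3n/k))/n$, so that $\|X_F\|\le\varrho\sqrt n$ for $|F|\le k$. Let $\lambda=\varrho\sqrt{n/k}\ge1$. Cutting a vector $v$ into blocks of $k$ entries in decreasing order of size gives
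$$\|X^\top v\|\le\varrho\sqrt n\,\big(\sqrt k\,\|v\|_\infty+\|v\|_1/\sqrt k\big).\tag{1}$$

Fix a step $t$. By Lemma 7,
$$\tau^+\le C_1m_t\le\tfrac Cn\|X^\top Sb\|+C\sigma .$$
Let $F$ index the $k$ largest entries of $|z|$. Outside $F$ we have $|z_i|\le\lambda\tau$. Put $u_i=|b_i|/(\lambda\tau)$ and $\Phi_t=\sum_{b_i\ne0}\min\{u_i,1/u_i\}$. We split the contribution to $\frac1n\|X^\top Sb\|$ into three groups.

1. Points with $|b_i|\le4|e_i|$ contribute at most $C\sigma$.
2. Points of $F$ with $|b_i|\le4|z_i|$ contribute at most $4\varrho^2\tau$.
3. Every other point has $u_i\le4$ or $|r_i|\ge|b_i|/2$. Since $\omega(u)\le\min\{1,C/u^2\}$, it satisfies $s_i|b_i|\le C\lambda\tau\min\{u_i,1/u_i\}$. By (1), these points contribute at most $C\varrho^2\tau(1+\Phi_t/k)$.

As $\tau^+>\sqrt{C_0}\,\sigma$, the terms in $\sigma$ can be absorbed on the left. This gives
$$\tau_{t+1}/\tau_t\le C\varrho^2(1+\Phi_t/k).$$
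Each $u_i$ grows at least geometrically in $t$, so $\sum_t\Phi_t\le C\alpha n\le CkT$. The AM–GM inequality now gives $\tau_{T+1}\le\tau_1(C\varrho^2)^T$. Under the hypothesis of the theorem, this contradicts $\beta_{T+1}<1/\epsilon$. ∎

## E The Two-speed Schedule

*Proof Outline.*

1. Up to negligible terms, the error of step $t$ comes from a set $E_t$ of points, and each point lies in $O(\log T)$ of these sets.
2. At most steps, the fit spreads the errors on $E_t$ nearly evenly over the other points (Lemma 9).
3. An evenly spread error masks very little. This state persists from one fast step to the next (Lemma 8).

*Proof of Theorem 3.* Put
$$\Lambda=\log^4T,\qquad\eta=\Lambda/\sqrt T,\qquad\gamma=\Xi^{-1/2}=\kappa T^{-p/2}\log^9T,\qquad\phi=T^{-(1-p)/2}.$$
For either weight, $1-\omega(\phi)\le T^{-p/2}$. Also $\theta=C_2\kappa\eta$ and $T^{-2}\le\kappa\eta^2$. The constant $C_2$ is fixed in Lemma 8. We then take $C_0,T_0$ large, so that $\kappa$ is as small as needed, $1.2\le\Xi\le T^2$, and $C_1\theta\le\gamma$. In particular, Theorem 1 applies.

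Suppose $\beta_{T+1}<1/\epsilon$. Define the decreasing sets
$$N_t=\{i:\ |r_i^{t'}|\le T\tau_{t'}\text{ for some }t'\in[t,T]\}.$$
Lemma 7 gives $|N_t|\ge n/2$. Since $f=r^{t'}+z^{t'}$, we have $\|f_{N_t}\|_n\le\sum_{t'\ge t}(T+2)\tau_{t'}\le CT\tau_t$. Hence there is an $\ell=O(\log T)$ such that, for all $t\le T-\ell$,
$$\|f_{N_{t+\ell}}\|_n\le\tau_t/T^2,\qquad\sigma\le\tau_{t+\ell}\le\tau_t/T^2.\tag{2}$$
Set $E_t=N_t\setminus N_{t+\ell}$, so that $\sum_t|E_t|\le\ell n$.

Let $k=\lceil n/T\rceil$. For $E\subseteq N$, define
$$K_N=X(X_N^\top X_N)^{-1}X^\top,\qquad\mu(N,E)=\max_{|F|=k}\Big\|I_F\Big(K_N-\frac d{|N|}I\Big)I_E\Big\|,$$
and write $\mu_t=\mu(N_t,E_t)$. Applying Lemma 9 to each residue class of $t$ modulo $\ell$ gives $\sum_t\mu_t^2\le C\ell\kappa^2\log^5T$.

Call step $t$ *good* if $t\le T-\ell$, $|E_t|\le\eta^2n$ and $\mu_t\le\kappa\eta$. By Markov's inequality, only $O(T/\log^2T)$ steps are not good. Call step $t$ *primed* if the excess
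$$\chi^t=\big(|z^t|-\tfrac12|f|-\phi\tau_t\big)_+,$$
taken entrywise, satisfies $\|\chi^t\|_n\le\eta\tau_t$.

Consider a maximal run of consecutive good steps. By Lemma 8(b,c), once a step of the run is primed, it and all later steps pass, so all later steps are fast.

Now look at the first slow step of the run. From there, up to and including the next step that passes, all steps are slow. Along them, Lemma 8(a) gives
$$\|\Delta^{t+1}\|/\tau_{t+1}\le\eta/8+\tfrac12\|\Delta^t\|/\tau_t .$$
After $O(\log T)$ such steps we would have $\|z^t\|_n\le\eta\tau_t$, so the step would be primed and would pass. Thus a slow step passes within $O(\log T)$ steps, unless the run ends first. It primes its successor by Lemma 8(c).

Each run therefore contains $O(\log T)$ slow steps, and there are $O(T/\log T)$ slow steps in all. Since $\Xi\le T^2$,
$$\beta_{T+1}\ge\beta_1\Xi^{T-O(T/\log T)}\ge\beta_1(\Xi/C)^T\ge1/\epsilon,$$
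a contradiction. ∎

**Lemma 8 (One Good Step).** *Let step $t$ be good.*

*(a) $\|\Delta^{t+1}\|\le C\kappa(\eta\tau_t+\kappa\|\Delta^t\|)$.*

*(b) If step $t$ is primed, it passes. If it is also fast, step $t+1$ is primed.*

*(c) If step $t$ passes and is slow, step $t+1$ is primed.*

*Proof.* Rescale so that $\tau_t=1$. Write $Sf=v+v'$ with $v=(Sf)_E$. Outside $N$ we have $|r_i|>T$, so $s_i\le2\exp(-T^2/2)$ and $\|(Sf)_{N^c}\|_n\le T^{-2}$. With (2), this gives $\|v'\|_n\le2T^{-2}$. Lemma 6 gives $\|X_E\|\le C\kappa\sqrt n$. Hence, by Lemma 7,
$$\|\Delta^+\|\le C\kappa\|v\|_n+CT^{-2}.\tag{3}$$

**Part (a).** We have $s_i|f_i|\le1+|z_i|$, so $\|v\|_n\le\eta+C\kappa\|\Delta\|$. Apply (3).

**Part (b).** From $|f_i|\le|r_i|+|z_i|$ we get $|f_i|\le2(|r_i|+\phi+\chi_i)$. So $s_i|f_i|\le4+2\chi_i$ and $\|v\|_n\le6\eta$. By (2), (3) and Lemma 7, $m_t\le C\kappa\eta$. We take $C_2\ge1$ to be this constant, and the step passes.

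To describe $z^+$, let $S'$ be $S$ with its entries on $E$ replaced by 1. Put
$$K'=X(X^\top S'X)^{-1}X^\top,\qquad Q=I_N-S',\qquad\tilde v=v+((I-S)z^+)_E .$$
Then $\|K'\|\le C$ and $\|\tilde v\|_n\le C\eta$. The normal equations read $z^+=K'(\tilde v+v')$. The resolvent identity gives $K'=K_N+K'QK_N$, and $Q$ vanishes on $E$. With $h=d/|N|\le1/3$ and $g=(K_N-hI)\tilde v$, we obtain
$$z^+=h\tilde v+g+K'Qg+K'v' .\tag{4}$$

Let $g^\sharp$ keep the $k$ entries of $g$ that are largest in size, and let $g^\flat=g-g^\sharp$. Since $\tilde v$ is supported on $E$ and $\mu_t\le\kappa\eta$,
$$\|g^\sharp\|_n\le C\kappa\eta^2,\qquad\|g^\flat\|_\infty\le\|g^\sharp\|/\sqrt k\le C\Lambda\kappa\eta .$$

On $N\setminus E$ we have $|r_i|\le\phi+\frac32|f_i|+\chi_i$. As $\omega$ is 1-Lipschitz,
$$0\le Q_{ii}\le T^{-p/2}+\tfrac32|f_i|+\chi_i$$
there. Outside $N$ we have $|Q_{ii}|\le T^{-2}$. By (2), the diagonal of $Q$ has $\|\cdot\|_n$-norm at most $T^{-p/2}+C\eta\le C\Lambda T^{-p/2}$. Also $\|Q\|\le1$. So (4) takes the form
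$$z^+=h\tilde v+g^\flat+R,\qquad\|R\|_n\le C\Lambda^2\kappa\eta\,T^{-p/2}.$$

Finally, $|\tilde v_i|\le|f_i|+|z_i^+|$ and $h\le1/3$, so
$$|z_i^+|\le\tfrac12|f_i|+\tfrac32\|g^\flat\|_\infty+\tfrac32|R_i| .$$
Since $\Lambda^2=\log^8T$, for $T\ge T_0$ we have $\frac32\|g^\flat\|_\infty\le\phi\gamma$ and $\frac32\|R\|_n\le\eta\gamma$. A fast step has $\tau_{t+1}=\gamma$, so step $t+1$ is primed.

**Part (c).** Lemma 7 and (2) give $\|z^+\|_n\le2C_1C_2\kappa\eta$. For small $\kappa$ this is at most $\eta/\sqrt{1.2}=\eta\tau_{t+1}$. ∎

The next lemma is uniform over the sets, so they may depend on $X$ and on the adversary.

**Lemma 9 (Total Masking).** *Outside an event of probability $\exp(-n)$, the following holds on $\Omega$. Every chain $N_1\supseteq\dots\supseteq N_{J+1}$ with $J\le T$ and $|N_J|\ge n/2$ satisfies*
$$\sum_{j\le J}\mu(N_j,N_j\setminus N_{j+1})^2\le C\kappa^2\log^5T .$$

*Proof.* Fix a chain and sets $F_j$ of size $k$. Fix unit vectors $v_j$ supported on $N_j\setminus N_{j+1}$, omitting any $j$ for which this set is empty. Fix vectors $u_j$ supported on $F_j$ with $\sum_j\|u_j\|^2=1$. The matrix $V=[v_j]$ has orthonormal columns. Define
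$$\Psi(X)=\sum_ju_j^\top\Big(K_{N_j}-\frac d{|N_j|}I\Big)v_j .$$

**Mean.** The event $\Omega$ is invariant under sign changes and permutations of the rows. Hence $\mathbb E[K_N\mid\Omega]$ is diagonal, and its diagonal entries on $N$ are equal. These entries sum to $d$. It follows that $\mathbb E[\Psi\mid\Omega]=0$.

**Increments.** For $X,Y\in\Omega$, put $H=Y-X$ and
$$p_j=(X_{N_j}^\top X_{N_j})^{-1}X^\top u_j,\qquad q_j=(Y_{N_j}^\top Y_{N_j})^{-1}Y^\top v_j .$$
Let $\bar u_j=u_j-X_{N_j}p_j$ and $\bar v_j=v_j-Y_{N_j}q_j$. Then $X^\top\bar u_j=0$ and $Y^\top\bar v_j=0$, which gives
$$\Psi(Y)-\Psi(X)=\sum_j\big(\bar u_j^\top Hq_j+\bar v_j^\top Hp_j\big).$$
Lemma 6 gives $\|[p_j]\|_F\le C\kappa/\sqrt n$ and $\|[\bar u_j]\|_F\le C$. The sequences $(Y_{N_j}^\top Y_{N_j})^{-1}$ and $I_{N_j}$ are monotone. Applying Lemma 10 to each in turn gives
$$\|[q_j]\|\le C\log T\,\|Y^\top V\|/n,\qquad\|[\bar v_j]\|\le C\log^2T .$$
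Therefore
$$|\Psi(Y)-\Psi(X)|\le C\log^2T\,\Big(\kappa+\frac{\|Y^\top V\|}{\sqrt n}\Big)\frac{\|Y-X\|_F}{\sqrt n}.\tag{5}$$

**Concentration.** By (5), $\Psi$ is $(C\log^2T/\sqrt n)$-Lipschitz on $\Omega$. Extend it to all matrices with the same constant. The variance bound for the extension gives $\mathbb E[\Psi^2\mathbf 1_\Omega]\le C\log^4T/n$. Moreover, $Y^\top V$ is a standard Gaussian matrix with $d$ rows and at most $d$ columns. So the set
$$\{Y\in\Omega:\ \|Y^\top V\|\le3\sqrt d,\ \Psi(Y)\le C\log^2T/\sqrt n\}$$
has measure at least $1/2$.

For any constant $A\ge1$, $X$ lies within Frobenius distance $A\sqrt{n\log T}$ of this set, except with probability $T^{-A^2n/2}$. In that case, on $\Omega$, (5) gives $\Psi(X)\le CA\kappa\log^{5/2}T$.

**Union bound.** There are at most $T(T+2)^n$ chains. As $Jk\le2n$, there are at most $(3T)^{2n}$ choices of the sets $F_j$. Take a $1/4$-net for the tuple $(u_j)$ and one for each $v_j$, which gives at most $9^{3n}$ combinations. The total count is $T^{O(n)}$, so a large $A$ handles all of them.

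Passing from the nets to the spheres loses a factor of at most $(4/3)^2$. The supremum of $\Psi$ over all $F_j,u_j,v_j$ is the square root of the sum in the statement. ∎

**Lemma 10.** *Let $A_1,\dots,A_J$ be monotone in the semidefinite order, with $0\preceq A_j\preceq I$. Then $\|[A_ja_j]\|\le(1+\log_2J)\,\|[a_j]\|$ for all vectors $a_j$.*

*Proof.* After reordering, assume the sequence increases, and set $A_0=0$. For a dyadic interval $P=(i,i']$, let $D_P=A_{i'}-A_i$. Each $A_j$ is a sum of such terms, with at most one of each length.

Fix coefficients $c_j$. The terms of one length contribute $\sum_PD_Pg_P$ to $\sum_jc_jA_ja_j$. Here the $g_P$ are sums of $c_ja_j$ over disjoint index sets, and $\sum_PD_P\preceq I$. For any unit $x$,
$$\sum_Px^\top D_Pg_P\le\Big(\sum_Px^\top D_Px\Big)^{1/2}\Big(\sum_Pg_P^\top D_Pg_P\Big)^{1/2}\le\|[a_j]\|\,\|c\| .$$
Sum over the lengths. ∎

## F The Lower Bound

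*Proof Outline.*

1. We perturb the replies slightly, so that the whole run has an explicit density.
2. We track the distance from $w^*$ to the span of the replies.
3. Given the past, and even all but one direction of $X$, the corruptions at the next scale remain hidden (Lemma 11). They limit how far one solve can reduce that distance.

*Proof of Theorem 4.* The bounds on $|B|$ and $\|e\|$ follow from Chernoff's inequality. Put $a=\alpha/(2T)$, so that $\rho=ad/(200n)$. By conditioning on its coins, we may assume the algorithm is deterministic. Almost surely any $d$ rows of $X$ are independent, so all replies are well defined.

**Perturbing the replies.** For $\nu>0$, answer the $j$th query $(S_j,y_j)$ by the solution $w_j$ of
$$X^\top S_j(y_j-Xw_j)=\nu g_j,$$
together with $Xw_j$, where the $g_j\sim\mathcal N(0,I_d)$ are independent. We will prove the bound with probability $0.95$, for every algorithm and every $\nu>0$.

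This implies the bound for exact replies. By the theorems of Lusin and Tietze, there are continuous maps that agree with the algorithm's $T+1$ decision rules along the exact run, outside an event of probability $0.01$. Take positive parts of the weights, and use unit weights whenever fewer than $d$ are positive. The modified rules are still continuous at every history where agreement holds, since having $d$ positive weights is an open condition. Outside the exceptional event, their output on perturbed replies tends to the original output as $\nu\to0$. Fatou's lemma completes the reduction.

**The conditional law.** Let $W_t=\mathrm{span}(w_1,\dots,w_t)$ and $D_t=\mathrm{dist}(w^*,W_t)$, so that $D_0=1$. We show inductively that $D_t^2\ge\rho^t$ with high probability.

Fix $t<T$ and suppose this holds for $D=D_t$. Write $w^*=w_\parallel+Du$, where $w_\parallel\in W_t$ and $u\perp W_t$ is a unit vector. Let $z=Xu$, and let $X'$ be the restriction of $X$ to $u^\perp$. We condition on
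$$\mathcal G=(w^*,y,w_1,\dots,w_t,X',g_{t+1}).$$
Since $Xw_j=X'w_j$ for $j\le t$, these data determine the first $t+1$ queries. They also determine $\psi_j=S_j(y_j-Xw_j)$ for $j\le t$, and
$$\tilde y:=y-X'w_\parallel=Dz+f .$$

Change variables from $g_j$ to $w_j$. Given $w^*$, the density of $(X,y,w_1,\dots,w_t)$ is proportional to
$$\exp\Big(-\frac{\|X\|_F^2}2\Big)\,\pi^{\otimes n}(y-Xw^*)\prod_{j\le t}\exp\Big(-\frac{\|X^\top\psi_j\|^2}{2\nu^2}\Big)\det(X^\top S_jX).\tag{6}$$
With $\mathcal G$ fixed, only $z=(\tilde y-f)/D$ varies. The $j$th exponential in the product depends only on $\langle z,\psi_j\rangle$. By the Schur complement formula, the $j$th determinant is a positive semidefinite quadratic form in $z$, and so a sum of squares of linear forms.

Expanding the product, we find that $f$ has conditional density proportional to
$$\pi^{\otimes n}(f)\exp\big(-\|f\|^2/(2D^2)\big)\,G(f).\tag{7}$$
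Here $G$ is a finite sum of non-negative functions. Each depends on at most $2t+1\le2T$ linear forms in $f$, one of which is $\langle\tilde y,f\rangle$.

**One more solve.** Write $w_{t+1}=w'+\zeta u$ with $w'\perp u$. Put $M=X'^\top S_{t+1}X'$ and $A=M^{-1}X'^\top S_{t+1}$. Let $g'$ be the projection of $g_{t+1}$ on $u^\perp$. The normal equations on $u^\perp$ give
$$w'=Ay_{t+1}-\frac\zeta DA\tilde y+\frac\zeta DAf-\nu M^{-1}g' .$$

Let $P$ project onto the part of $u^\perp$ orthogonal to $W_t$, $Ay_{t+1}$, $A\tilde y$ and $M^{-1}g'$. It is determined by $\mathcal G$, and its rank $r$ is at least $d-t-4\ge d/2$. A point of $W_{t+1}$ with $u$-coordinate $xD$ has $P$-component $xPAf$, whereas $Pw^*=0$. Minimizing $(1-x)^2D^2+x^2\|PAf\|^2$ over $x$ gives
$$D_{t+1}^{-2}\le D_t^{-2}+\|PAf\|^{-2}.\tag{8}$$

Since $AX'$ is the identity on $u^\perp$, the matrix $PA$ has rank $r$, and its nonzero singular values are at least $1/\|X\|$. Thus $\|PAf\|\ge\|\Pi f\|/\|X\|$, where $\Pi$ projects onto the row space of $PA$. Apply Lemma 11 with $\delta^2=\rho^t$, $k=2T$ and $R=4/\sigma^2$. It gives $\|\Pi f\|^2\ge\rho^tad/20$, except with probability
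$$(8/\sigma^2)^T\exp(-ad/20)\le0.01/T .$$
With probability at least $0.99$ we have $\|X\|\le3\sqrt n$. Then (8) gives
$$D_{t+1}^{-2}\le\rho^{-t}\Big(1+\frac{180n}{ad}\Big)\le\rho^{-t-1}.$$
Hence $D_T^2\ge\rho^T$ with probability at least $0.98$.

**The output.** Let $O$ be an orthogonal map fixing $W_T$ pointwise. The map $(X,w^*)\mapsto(XO^\top,Ow^*)$ preserves (6), the prior on $w^*$, and everything the algorithm has seen. So, given the algorithm's view, the final direction $u$ is uniform on the unit sphere of $W_T^\perp$.

Let $\hat u\in W_T^\perp$ be a unit vector, determined by that view, with $\hat w\in W_T+\mathbb R\hat u$. Then
$$\|\hat w-w^*\|^2\ge D_T^2\,(1-\langle u,\hat u\rangle^2).$$
By Markov's inequality, $\langle u,\hat u\rangle^2>1/2$ has probability at most $2/(d-T)\le0.01$. ∎

**Lemma 11 (Hidden Corruptions).** *Let $\pi$ be a finite mixture of centered Gaussians whose variances lie within a factor $R$ of each other. Suppose one component has weight $a$ and variance $\delta^2\le D^2$. Let $f$ have density proportional to (7), where $G$ is a finite sum of non-negative functions of at most $k$ linear forms each. Then every orthogonal projection $\Pi$ of rank $r$ satisfies*
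$$\Pr\big(\|\Pi f\|^2\le\delta^2ar/10\big)\le(2R)^{k/2}\exp(-ar/10).$$

*Proof.* The law of $f$ is a mixture over the terms of $G$. We may therefore assume that $G$ is a function of $Uf$, where $U$ has at most $k$ rows, all independent.

Absorb the factor $\exp(-f_i^2/(2D^2))$ into $\pi$ and normalize. The result is another centered Gaussian mixture, with variances still within a factor $R$. The distinguished component now has weight at least $a/\sqrt2$ and variance at least $\delta^2/2$. Below, $\mathbb E$ refers to the product of $n$ copies of this mixture.

Let $\mathbf v=(v_i)$ list the variances of the components drawn for the $n$ coordinates. Put
$$Z(\mathbf v)=\mathbb E[G\mid\mathbf v],\qquad J=\{i:v_i\ge\delta^2/2\},\qquad Y=\sum_{i\in J}\Pi_{ii}.$$

**Fixed variances.** Given $\mathbf v$, write $f=f'+(\delta/\sqrt2)I_Jg$, where $g$ is standard Gaussian and independent of $f'$. Let $P_0$ project onto the kernel of $UI_J$. Condition on $f'$ and $(I-P_0)g$, which fixes $G$.

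The matrix $N=\Pi I_JP_0$ satisfies $\|N\|\le1$ and $\|N\|_F^2\ge Y-k$. For any fixed vector $m$,
$$\mathbb E\exp(-\|m+Ng\|^2/2)\le\det(I+N^\top N)^{-1/2}\le2^{-\|N\|_F^2/2}.$$
Consequently,
$$\mathbb E\big[G\exp(-\|\Pi f\|^2/\delta^2)\mid\mathbf v\big]\le Z(\mathbf v)\,2^{(k-Y)/2}.\tag{9}$$

**Averaging over the variances.** Suppose $\mathbf v'\le\mathbf v$ entrywise. The corresponding covariances of $Uf$ satisfy $\Sigma'\preceq\Sigma\preceq R\Sigma'$. Comparing the two Gaussian densities pointwise gives $Z(\mathbf v')\le R^{k/2}Z(\mathbf v)$. So the increasing function $\bar Z(\mathbf v)=\max_{\mathbf v'\le\mathbf v}Z(\mathbf v')$ lies between $Z$ and $R^{k/2}Z$.

Harris's inequality [9] says that an increasing and a decreasing function of independent real variables have non-positive covariance. Since $2^{-Y/2}$ is decreasing in $\mathbf v$,
$$\mathbb E[Z\,2^{-Y/2}]\le R^{k/2}\,\mathbb E[G]\;\mathbb E[2^{-Y/2}].$$
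The entries $\Pi_{ii}$ lie in $[0,1]$ and sum to $r$, so independence gives
$$\mathbb E[2^{-Y/2}]\le\exp\Big(-\frac a{\sqrt2}\big(1-2^{-1/2}\big)r\Big)\le\exp(-ar/5).$$

Combining these bounds with (9), the mean of $\exp(-\|\Pi f\|^2/\delta^2)$ under (7) is at most $(2R)^{k/2}\exp(-ar/5)$. Markov's inequality gives the claim. ∎
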